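\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\pa}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Cp}{\mathrm{cap}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{Ass}{Assumption}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
\numberwithin{equation}{section}

\title{Rare Event Simulation with Monte Carlo Splitting at Fixed Noise and in Any Dimension:\\ Sharp Bounds from Equilibrium Mixing}
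\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The small probability $p$ that an elliptic diffusion reaches a target set before a reference set is considered, at fixed noise and in arbitrary dimension. The relative error of its Adaptive Multilevel Splitting (AMS) estimator is bounded, for every number of clones, by equilibrium quantities attached to the importance function: the maximal slope $f$ of its free energy, the mixing rate $\rho$ of its level sets, and a coupling constant that enters only polynomially. For reversible dynamics the decisive parameter is $\Lambda=f^2/\rho$. When $\rho$ is a spectral gap, a power of $\log(1/p)$ clones suffices if $\Lambda<16$, whereas a power of $1/p$ may be needed for any $\Lambda>16$. When $\rho$ is a logarithmic Sobolev constant, a power of $\log(1/p)$ suffices for every $\Lambda$. The price for not knowing the committor is then of exponential order $\e^{\Lambda/8}$ in the number of clones and $\e^{\Lambda/4}$ in the asymptotic variance, and both exponents are optimal. The upper bounds also cover non-reversible dynamics. Finally, given several collective variables, an efficient importance function is built from their free energy alone.
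\end{abstract}

\tableofcontents

\section{Introduction}

Let $\pa X$ be a diffusion with invariant measure $\e^{-V}\dd x$, for instance the overdamped Langevin process $\dd\pa X_t=-\nabla V(\pa X_t)\dd t+\sqrt2\,\dd\pa W_t$ in $\R^d$. Given a real function $\xi$ and two levels $a<b$, we want to compute
\[
p=\P[\tau_B<\tau_A],\qquad A=\{\xi\leq a\},\quad B=\{\xi\geq b\}.
\]
The AMS algorithm \cite{CG} does so with $N$ clones of the process. It repeatedly removes the clone that has made the least progress in the \emph{importance function} $\xi$ and duplicates another one. The resulting estimator $p^N$ is unbiased \cite{BGGLR} and takes about $N\log(1/p^N)$ iterations. Its large sample size variance $\sigma^2/N$ satisfies
\begin{equation}\label{eq:range}
\log(1/p)\leq \sigma^2/p^2\leq 2/p ,
\end{equation}
see \cite{CDGR}. The left end is attained when $\xi$ is the committor $q(x)=\P_x[\tau_B<\tau_A]$, which is unknown. The right end is no better than direct simulation. The main question about the method is where, in this range, a given $\xi$ lies.\medskip

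C\'erou, Martel and Rousset \cite{CMR} answered it in the limit $N\to\infty$ followed by the limit of vanishing noise $\eps\to0$. They showed that $\sigma^2/p^2$ grows like $\exp(\sup_l\mathrm{Loss}(l)/\eps)$, for an explicit loss function built on the Freidlin--Wentzell quasi-potential. For the loss to vanish, a cheapest point of every level set must lie on an optimal path to $B$. An importance function chosen by physical intuition has no reason to meet this condition, and yet such functions are used with success on large molecular systems. One would therefore like to know how large the loss can be for a reasonable $\xi$, and what remains of it when the noise and $N$ are fixed and the dimension is large.\medskip

We answer these questions with the notion of a reasonable $\xi$ that is standard in free energy computations \cite{LRS,LL}. Let $\mu_z$ be the invariant measure conditioned on $\{\xi=z\}$, and let $F(z)$ be the free energy. Normalise $|\nabla\xi|\leq1$, and assume that $F'\leq f$ and that every $\mu_z$ satisfies a Poincar\'e or a logarithmic Sobolev inequality with constant $\rho$. A constant $\Theta$ measures how fast $\mu_z$ moves with $z$; it need not be small. None of these hypotheses involves the committor or the transition paths. For reversible dynamics, set
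\[
\Lambda=f^2/\rho .
\]
Our results are the following.
\begin{itemize}
\item Under the Poincar\'e inequality, and if $\Lambda<16$, a power of $\log(1/p)$ clones suffices (Theorem~\ref{th:P}). For every $\Lambda>16$, there is a planar model that needs a power of $1/p$ (Theorem~\ref{th:sharp}).
\item Under the logarithmic Sobolev inequality, for all $\Lambda$, all $N\geq2$ and all $r\in(1,2]$,
\[
\E\Big|\frac{p^N}{p}-1\Big|\leq \mathcal P\,\log\frac{\e}{p}\,\Big(\frac{\e^{r\Lambda/8}}{N}\Big)^{1-1/r},
\qquad
\frac{\sigma^2}{p^2}\leq \mathcal P\,\e^{\Lambda/4}\log\frac1p ,
\]
where $\mathcal P$ is a universal polynomial in $\Theta$ and $\Lambda$ (Theorem~\ref{th:LS}). The constants $1/8$ and $1/4$ cannot be improved (Theorem~\ref{th:sharp}).
\item When several collective variables are needed to obtain mixing, the same exponents hold for an explicit importance function, namely their free energy with its wells filled in (Theorem~\ref{th:CV}).
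\end{itemize}
In the second case, $\xi$ therefore has the variance of the committor up to a factor that depends neither on the dimension, nor on the height or width of the barrier, nor on the number of intermediate wells.\medskip

Notation is gathered in Section~\ref{sec:not}. Section~\ref{sec:main} contains the setting and the statements. Section~\ref{sec:ins} interprets them, lists their limitations and relates them to the literature. The proofs are in Section~\ref{sec:proofs}.

\section{Summary of notations}\label{sec:not}

We write $\Sigma_l=\{\xi=l\}$, $D_l=\{a\leq\xi\leq l\}$ and $D=D_b$. The invariant measure is $m=\e^{-V}\mathrm{vol}$, and $\dd S$ is $\e^{-V}$ times the surface measure. The derivative in the direction $\nabla\xi/|\nabla\xi|$ is $\partial_\perp$, and the gradient along level sets is $\nabla_\Sigma$. The \emph{energy} of a function $g$ is $\int|\nabla g|^2\dd m$.\medskip

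The free energy $F$ and the probability measures $\mu_z$ on $\Sigma_z$ are defined by
\[
\e^{-F(z)}\mu_z=|\nabla\xi|^{-1}\dd S ,
\]
so that $m=\e^{-F(z)}\mu_z\,\dd z$ by the co-area formula. The norm of $L^2(\mu_z)$ is $\|\cdot\|_z$, and $\Ent_\mu(g)=\mu(g\log g)-\mu(g)\log\mu(g)$.\medskip

The hitting time of $\{\xi\geq l\}$ is $\tau_l$. We set $q_l(x)=\P_x[\tau_l<\tau_A]$ and $q=q_b$, as well as
\[
\gamma_l(\ph)=\E[\ph(\pa X_{\tau_l});\tau_l<\tau_A],\qquad p_l=\gamma_l(1),\qquad \eta_l=\gamma_l/p_l,\qquad p=p_b .
\]
Unless stated otherwise, $C$ is a universal constant whose value may change from line to line.

\section{Framework and results}\label{sec:main}

\subsection{Typical framework: diffusions with an invariant measure}

The state space $E$ is a complete connected Riemannian manifold, such as $\R^d$ or a flat torus. The generator of $\pa X$ is
\[
\calL=\Delta+(c-\nabla V)\cdot\nabla,\qquad \mathrm{div}(\e^{-V}c)=0 ,
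\]
where the functions $V$ and $\xi$ and the vector field $c$ are smooth. The process is reversible when $c=0$. Its time reversal is obtained by changing $c$ into $-c$, and $q^*_l$ denotes the corresponding version of $q_l$. Both processes are assumed to leave $D$ in finite time, without exploding.\medskip

We fix a first interface $l_0\in(a,b)$ and start $\pa X$ from the probability measure
\begin{equation}\label{eq:init}
\eta_{l_0}\propto\partial_\perp q^*_{l_0}\,\dd S\quad\text{on }\Sigma_{l_0}.
\end{equation}
This is the equilibrium law of the point at which the process first reaches $\Sigma_{l_0}$ after a visit to $A$, see \cite{LN}. It is the usual initial condition in the computation of transition rates, and it is sampled by direct simulation near $A$.

\subsection{Rare event simulation: the AMS algorithm and its error}

We use the last particle algorithm, in the Fleming--Viot form of \cite[Section 3]{CDGR}. Let $Y_l$ be the position of $\pa X$ at its entrance time in $\{\xi>l\}$, if this time is smaller than $\tau_A$. Otherwise $Y_l$ is a cemetery state, at which all functions vanish. Take $N\geq2$ independent copies of $(Y_l)_{l\geq l_0}$ and let $l$ increase. Whenever a clone is killed, it is moved to the position of one of the $N-1$ others, chosen uniformly, and it then evolves independently. If $I^N_l$ clones have been killed up to level $l$, we set
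\[
p^N_l=(1-1/N)^{I^N_l},\qquad \gamma^N_l=\frac{p_l^N}{N}\sum_{n=1}^N\delta_{Y^n_l},\qquad p^N=p^N_b .
\]
These quantities are defined to be $0$ if $I_l^N=\infty$.\medskip

In all the settings below, $\pa X$ almost surely avoids the critical points of $\xi$ in $D$. It therefore crosses any given level as soon as it reaches it. Consequently $l\mapsto p_l$ is continuous, and two clones are never killed at the same level.\medskip

The error of the algorithm is governed by the ratios
\begin{equation}\label{eq:K}
K_r(l)=\frac{\eta_l(q^r)}{\eta_l(q)^r}=\frac{p_l^{\,r-1}\gamma_l(q^r)}{p^r},\qquad K_r=\sup_{l\in[l_0,b]}K_r(l).
\end{equation}
For $r=2$, the variance in the central limit theorem \cite[Corollary 2.8]{CDGR}, which is the quantity studied in \cite{CMR}, reads
\begin{equation}\label{eq:sigma}
\frac{\sigma^2}{p^2}=\int_{l_0}^b\big(2K_2(l)-1\big)\,\dd(-\log p_l)\leq 2K_2\log\frac1p .
\end{equation}
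We take this formula as the definition of $\sigma^2$. The other values of $r$ give information at finite $N$.

\begin{Pro}\label{pro:N}
For $r\in(1,2]$,
\[
\E\big|p^N/p-1\big|\leq 2\big(2+\log_2(1/p)\big)\,K_r^{1/r}\,N^{-(1-1/r)} .
\]
For $r\in(0,1)$, one has $\E[(p^N/p)^r]\leq N^{1-r}K_r(l_0)$.
\end{Pro}

\subsection{Assumptions and basic consequences}

Multiplying $\xi$ and the levels by a positive constant does not change the algorithm, so the constant $1$ in the first assumption is a normalisation.

\begin{Ass}[Regularity]\label{ass:reg}
One has $0<|\nabla\xi|\leq1$ on $D$. The function $F$ is finite and $C^1$ on $[a,b]$, and $\sup_z\mu_z(|c|)<\infty$.
\end{Ass}

\begin{Ass}[Mean force]\label{ass:f}
For some $f>0$, one has $F'\leq f$ on $[a,b]$ and $\int_a^{l_0}\e^{F(z)-F(a)}\dd z\geq1/f$.
\end{Ass}

The second condition only keeps the first interface away from $A$. It holds if $l_0-a\geq1/f$ and $F\geq F(a)$ on $[a,l_0]$. No lower bound on $F'$ is required, and $F$ may have any number of wells.

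\begin{Ass}[Coupling]\label{ass:coup}
There are $\Theta\geq1$ and $\zeta\geq0$ such that, for all $g\in C_c^\infty(E)$ and $z\in[a,b]$,
\begin{align}
|\partial_z\mu_z(g^2)|&\leq2\Theta\,\|g\|_z\|\nabla g\|_z,\label{eq:Theta}\\
|\mu_z(g^2\,c\cdot\nabla\xi)|&\leq2\zeta\,\|g\|_z\|\nabla_\Sigma g\|_z .\label{eq:zeta}
\end{align}
\end{Ass}

Mixing on the level sets is expressed by one of the two following inequalities, required for all $g\in C_c^\infty(E)$ and $z\in[a,b]$. The second implies the first.
\begin{align}
\Var_{\mu_z}(g)&\leq\rho^{-1}\|\nabla_\Sigma g\|_z^2,\tag{P}\label{P}\\
\Ent_{\mu_z}(g^2)&\leq2\rho^{-1}\|\nabla_\Sigma g\|_z^2.\tag{LS}\label{LS}
\end{align}

Assumption~\ref{ass:coup} follows from the conditions used in \cite{LRS} on the local mean force
\[
\phi=\frac{\nabla V\cdot\nabla\xi}{|\nabla\xi|^2}-\mathrm{div}\frac{\nabla\xi}{|\nabla\xi|^2}.
\]

\begin{Lem}\label{lem:coup}
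Let Assumption~\ref{ass:reg} hold with $|\nabla\xi|\geq1/\theta_0$ on $D$, and assume the usual identities $F'(z)=\mu_z(\phi)$ and $\mu_z(c\cdot\nabla\xi)=0$. Then Assumption~\ref{ass:coup} holds in each of the following cases.
\begin{enumerate}[1)]
\item \eqref{P} holds, $|\phi-F'(\xi)|\leq\kappa$ and $|c\cdot\nabla\xi|\leq\kappa'$. One can take $\Theta^2=\theta_0^2+\kappa^2/\rho$ and $\zeta=\kappa'/\sqrt\rho$.
\item \eqref{LS} holds, $|\nabla_\Sigma\phi|\leq\kappa$ and $|\nabla_\Sigma(c\cdot\nabla\xi)|\leq\kappa'$. One can take $\Theta^2=\theta_0^2+\kappa^2/\rho^2$ and $\zeta=\kappa'/\rho$.
\end{enumerate}
\end{Lem}

\begin{proof}
The divergence theorem, applied to $g^2\e^{-V}\nabla\xi/|\nabla\xi|^2$, gives
\[
\partial_z\mu_z(g^2)=2\mu_z\big(g\,\partial_\perp g/|\nabla\xi|\big)-\mu_z\big(g^2(\phi-F')\big).
\]
It remains to bound $\mu_z(g^2h)$ for a centred function $h$. If $|h|\leq\kappa$, then with $\bar g=\mu_z(g)$,
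\begin{equation}\label{eq:cov}
|\mu_z(g^2h)|\leq\kappa\|g-\bar g\|_z\|g+\bar g\|_z\leq2\kappa\rho^{-1/2}\|g\|_z\|\nabla_\Sigma g\|_z .
\end{equation}
If $|\nabla_\Sigma h|\leq\kappa$, Herbst's bound \cite{BGL} gives $\log\mu_z(\e^{\lambda h})\leq\lambda^2\kappa^2/(2\rho)$. For $\|g\|_z=1$, the entropy inequality then yields $|\mu_z(g^2h)|\leq\kappa(2\Ent_{\mu_z}(g^2)/\rho)^{1/2}\leq2\kappa\rho^{-1}\|\nabla_\Sigma g\|_z$.
\end{proof}

For example, let $c=0$ and $\xi(z,y)=z$ on $\R\times\R^{d-1}$. If $\nabla_y^2V\geq\rho$ and $|\nabla_y\partial_zV|\leq\kappa$, then \eqref{LS} and Assumption~\ref{ass:coup} hold with $\Theta^2=1+\kappa^2/\rho^2$, whatever the value of $d$.

\subsection{Main results}

We set
\[
Z=\zeta+\sqrt{1+\zeta^2},\qquad \Lambda=Z^2f^2/\rho .
\]
In the reversible case, $\zeta=0$ and $Z=1$.

\begin{The}[Spectral gap]\label{th:P}
Let Assumptions~\ref{ass:reg}--\ref{ass:coup} and \eqref{P} hold, with $\Lambda<16$. Let $r\in(1,2]$ be such that $\omega=1-r^2\Lambda/16$ is positive. Then $K_r\leq C(\Theta Z/\omega)^4$. In particular, for all $N\geq2$,
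\[
\E\Big|\frac{p^N}{p}-1\Big|\leq C\Big(\frac{\Theta Z}{\omega}\Big)^4\,\frac{\log(\e/p)}{N^{1-1/r}} .
\]
If $\Lambda<4$, then also $\sigma^2/p^2\leq C\big(\Theta Z/(4-\Lambda)\big)^4\log(1/p)$.
\end{The}

\begin{The}[Logarithmic Sobolev inequality]\label{th:LS}
Let Assumptions~\ref{ass:reg}--\ref{ass:coup} and \eqref{LS} hold, and set $\mathcal P=C(\Theta Z)^5(2+\Lambda)^{10}$. Then, for all $r\in(1,2]$,
\begin{equation}\label{eq:KLS}
K_r\leq\mathcal P\,\e^{r(r-1)\Lambda/8}.
\end{equation}
In particular, for all $N\geq2$,
\begin{equation}\label{eq:errLS}
\E\Big|\frac{p^N}{p}-1\Big|\leq\mathcal P\,\log\frac\e p\,\Big(\frac{\e^{r\Lambda/8}}{N}\Big)^{1-1/r},\qquad
\frac{\sigma^2}{p^2}\leq\mathcal P\,\e^{\Lambda/4}\log\frac1p .
\end{equation}
\end{The}

The threshold $16$ and the two exponents in \eqref{eq:errLS} are optimal.

\begin{The}[Sharpness]\label{th:sharp}
There are reversible models on $\R^2$, satisfying Assumptions~\ref{ass:reg}--\ref{ass:coup} with $\Theta\leq3$, that have the following properties.
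\begin{enumerate}[i)]
\item For each $\Lambda>16$ there are $\beta>0$ and a model, with $b$ arbitrary, that satisfies \eqref{P} with this value of $\Lambda$. As $b\to\infty$ one has $p\to0$, and $p^N/p\to0$ in probability whenever $N\leq p^{-\beta}$.
\item There is a family of models satisfying \eqref{LS}, with $\Lambda\to\infty$ and $\log(1/p)\leq\Lambda^4$, along which $\sigma^2/p^2\geq\e^{(1-o(1))\Lambda/4}$. Moreover, for each $\beta<1$, one has $p^N/p\to0$ in probability whenever $N\leq\e^{\beta\Lambda/8}$.
\end{enumerate}
\end{The}

When there are several transition channels, mixing is typically recovered only after fixing several collective variables. The last result tells how to combine them into an importance function. Its setting, which replaces Assumptions~\ref{ass:reg}--\ref{ass:coup}, is as follows.

\begin{Ass}[Collective variables]\label{ass:CV}
One has $c=0$, and $\vartheta:E\to\T=(\R/\ell\mathbb Z)^k$ is a smooth submersion with $k\geq2$ and $\|\dd\vartheta\|\leq1$. The image of $m$ by $\vartheta$ is $\e^{-F(z)}\dd z$, where $F$ is $C^1$ and $|\nabla F|\leq f$. The conditional measures $\mu_z$ on the fibres of $\vartheta$ satisfy \eqref{LS} and \eqref{eq:Theta}, with $\nabla_z$ in place of $\partial_z$.
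\end{Ass}

Given two points $z_A,z_B\in\T$, define the \emph{flooded free energy}
\[
G(z)=\inf\Big\{\max_{s\in[0,1]}F(\pa z_s):\ \pa z\text{ a continuous path from }z_A\text{ to }z\Big\},\qquad b=G(z_B).
\]

\begin{The}[An importance function from the free energy]\label{th:CV}
Let Assumption~\ref{ass:CV} hold. Let $\xi=\xi_0\circ\vartheta$, where $\xi_0$ is any Morse function on $\T$ such that
\[
|\xi_0-\min(G,b)|\leq1 .
\]
Assume that $a,l_0,b$ are regular values with $a+3\leq l_0<b$, and that $\{\xi_0\leq a\}$ and $\{\xi_0\geq b\}$ contain the balls of radius $1/f$ around $z_A$ and $z_B$ respectively. Then \eqref{eq:KLS} and \eqref{eq:errLS} hold with $\Lambda=f^2/\rho$ and
\[
\mathcal P=(2+f\ell+\Theta+\Lambda)^{C_k},
\]
where $C_k$ depends only on $k$.
\end{The}

Such a $\xi_0$ exists as soon as $b>F(z_A)+5$ and $G\geq b$ on the ball around $z_B$, which is the case when this ball lies inside a second well. It suffices to smooth $\min(G,b)-1/2$, to add a bump of height $1$ over that ball, and to perturb slightly.

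\section{Interpretation and insights}\label{sec:ins}

\subsection{The parameter $\Lambda$}

This paragraph is heuristic and concerns the reversible case. A trajectory conditioned to climb a slope $f$ does so at speed $f$. During one relaxation time $1/\rho$ of the remaining degrees of freedom, it covers the distance $f/\rho$ and gains the free energy $\Lambda$. Direct simulation pays the exponential of the whole barrier. Under \eqref{LS}, splitting pays at worst the exponential of what is climbed in one eighth of a relaxation time.\medskip

The constants have a geometric origin. Let $x$ and $y$ be the components of $f^{-1}\nabla\log q$ across and along the level sets, in a suitable quadratic mean. The equation $\calL q=0$ leads to $x^2+y^2\leq x$, up to small errors. Hence $y\leq1/2$, however strong the coupling. Equality requires $x=y$, so the worst case occurs when the level sets of $\xi$ and of the committor meet at $45$ degrees. This is the geometry of the examples in Theorem~\ref{th:sharp}.

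\subsection{Back to the small noise asymptotics}

Noise of intensity $\sqrt{2\eps}$ amounts to replacing $(V,c)$ by $(V/\eps,c/\eps)$. Suppose that the hypotheses of Theorem~\ref{th:LS} then hold with $f=f_0/\eps$ and $\rho=\rho_0/\eps$, and with $\Theta$ and $\zeta$ fixed. We obtain
\[
\limsup_{\eps\to0}\ \eps\log\frac{\sigma^2}{p^2}\leq\frac{Z^2f_0^2}{4\rho_0}.
\]
For a deterministic initial condition, the left-hand side is the quantity identified as $\sup_l\mathrm{Loss}(l)$ in \cite{CMR}. For the initial condition \eqref{eq:init}, we thus have a sharp a priori bound on it, which allows saddle points and attractors outside $A$. Moreover $\log(1/p)=O(1/\eps)$ by Lemma~\ref{lem:weak}. Taking $r$ close to $1$ in \eqref{eq:errLS} then shows that $p^N/p\to1$ in $L^1$ as soon as $\liminf\eps\log N$ exceeds half of this bound.

\subsection{Possible practical consequences and limitations}

The mean force, its fluctuations and the relaxation time at fixed $\xi$ are the quantities monitored in thermodynamic integration. Our results say that they also control splitting, so that an importance function can be assessed before any reactive trajectory has been seen. Theorem~\ref{th:CV} adds that the free energy need only be known to within a bounded error.\medskip

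Several limitations should be kept in mind. As in \cite{CMR}, we count clones and iterations rather than time steps, and deep intermediate wells make individual trajectories long. Sharpness is proved for $\zeta=0$ and in the worst case over models; a particular model can be much easier. The prefactors have not been optimised. Degenerate noise, as in kinetic Langevin dynamics, is not covered.

\subsection{Comparison to previous work}

Error bounds for AMS that are logarithmic in $1/p$ were known in the idealised case, where $\xi$ is the committor or resampling is exact \cite{BLR}. For a general $\xi$, the paper \cite{CDGR} gives \eqref{eq:range} and an absolute mean square error of order $1/N$. The variability of the committor on the interfaces also appears in the efficiency analysis of forward flux sampling \cite{AFW}. The non-asymptotic bounds of \cite{CDMG} for Feynman--Kac particle systems take as an input uniform bounds on ratios such as $q(x)/q(y)$. These ratios are unbounded in our first example, and they cannot be expected to be dimension-free. The criteria of \cite{DD} and \cite{CMR} are asymptotic in the noise, at fixed dimension, and are phrased in terms of the Hamilton--Jacobi equation or the quasi-potential. We are not aware of an earlier bound on the relative error of AMS in terms of equilibrium properties of $\xi$.\medskip

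Our hypotheses come from the analysis of the adaptive biasing force method \cite{LRS} and of effective dynamics \cite{LL}. For umbrella sampling, which concerns equilibrium averages, see the recent relative error analysis \cite{LSW}. For importance sampling of slow-fast diffusions, \cite{HSWZ} proves that the control of the averaged system becomes optimal as the time scale separation tends to infinity, with constants that depend on the temperature. No such limit is taken here.\medskip

Several of our tools are classical. Differentiating $L^r$ norms under a logarithmic Sobolev inequality goes back to Gross and Herbst, see \cite{AS,BGL}. Such inequalities were used to bound invariant densities of perturbed diffusions in, for instance, \cite{Hino}. The two-scale decomposition of the entropy is as in \cite{Lel}, and the path argument of Section~\ref{sec:CV} follows \cite{HKS}. The martingale in the proof of Proposition~\ref{pro:N} is that of \cite{BGGLR,CDGR}. The principle that moments of order close to $1$ determine the sample size is taken from \cite{CD}.

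\section{Committor estimates and proofs of the main results}\label{sec:proofs}

\subsection{Finite sample size: proof of Proposition~\ref{pro:N}}

\paragraph{One block of levels.}
Start the algorithm from deterministic points $x^1,\dots,x^N\in\Sigma_l$ and stop it at a level $l'>l$. Let $\hat\nu$ be the weighted empirical measure that it returns, and let $\nu(\ph)=N^{-1}\sum_n\E_{x^n}[\ph(Y_{l'})]$. We claim that, for bounded $\ph$ and $r\in[1,2]$,
\begin{equation}\label{eq:block}
\E\,\hat\nu(\ph)=\nu(\ph),\qquad \E|\hat\nu(\ph)-\nu(\ph)|^r\leq2N^{1-r}\nu(|\ph|^r).
\end{equation}

Set $h(x)=\E_x[\ph(Y_{l'})]$ and $h_2(x)=\E_x[\ph^2(Y_{l'})]\geq h(x)^2$. After $i$ branchings, each clone has weight $W_i=(1-1/N)^i/N$, and we write $\calM(g)=W_i\sum_ng(Y^n)$. The algorithm alternates between two kinds of steps.

In a \emph{move}, the level increases until the next killing or until $l'$. The processes $h(Y^n)$ are then independent bounded martingales, and so are the $h_2(Y^n)$. By optional stopping, the increments of $\calM(h)$ and $\calM(h_2)$ are conditionally centred. Products of independent martingales are martingales, so the conditional variance of the increment of $\calM(h)$ equals $W_i\leq1/N$ times the conditional mean increment of $\calM(h^2)$.

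In a \emph{branching}, a uniformly chosen survivor is duplicated and $W_i$ becomes $W_{i+1}$. The increment of $\calM(g)$ is conditionally centred for every $g$. For $g=h$, its conditional variance is at most
\[
\frac{W_{i+1}^2}{N-1}\sum_nh^2(Y^n)=\frac{W_{i+1}}{N}\,\calM(h^2).
\]

Thus $\calM(h)$ is a bounded martingale. It converges to $\hat\nu(\ph)$, also when there are infinitely many branchings, since the weights then tend to $0$. This proves the first part of \eqref{eq:block}. At every step, $\E\,\calM(h^2)\leq\E\,\calM(h_2)=\nu(\ph^2)$. The moves therefore contribute at most $\nu(\ph^2)/N$ to the variance, by telescoping. So do the branchings, because $\sum_iW_{i+1}\leq1$. This is the case $r=2$. The case $r=1$ is the triangle inequality, and the others follow by Riesz--Thorin interpolation.

\paragraph{Summing over blocks.}
Since $p_l$ is continuous, there are levels $l_0<l_1<\dots<l_n=b$ with $p_{l_j}\leq2p_{l_{j+1}}$ and $n\leq1+\log_2(1/p)$. Given its past up to level $l_j$, the algorithm continues as a new one started from the points $Y^n_{l_j}$, with all weights multiplied by $p^N_{l_j}$. Writing $\E_j$ for the corresponding conditional expectation, \eqref{eq:block} gives
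\[
\E_j\big|\gamma^N_{l_{j+1}}(q)-\gamma^N_{l_j}(q)\big|\leq(2N^{1-r})^{1/r}\,(p^N_{l_j})^{1-1/r}\,\big(\E_j\gamma^N_{l_{j+1}}(q^r)\big)^{1/r}.
\]
By H\"older's inequality, unbiasedness and \eqref{eq:K}, the mean of the right-hand side is at most
\[
\big(2N^{1-r}p_{l_j}^{\,r-1}\gamma_{l_{j+1}}(q^r)\big)^{1/r}\leq2p\,K_r^{1/r}N^{-(1-1/r)} .
\]
The initial error $\gamma^N_{l_0}(q)-p$ obeys the same bound, since \eqref{eq:block} also holds for an i.i.d.\ sample. Adding these $n+1$ terms proves the first assertion.

For $r<1$, condition on the initial points $x^n$. Jensen's inequality and subadditivity give
\[
\E[(p^N)^r]\leq\E\Big[\Big(\frac1N\sum_nq(x^n)\Big)^r\Big]\leq N^{1-r}\eta_{l_0}(q^r),
\]
which is the second assertion.\qed

\subsection{Integration by parts}\label{sec:ibp}

This subsection applies under Assumptions~\ref{ass:reg}--\ref{ass:coup}, and also in the setting of Theorem~\ref{th:CV}. In both cases $m(D)<\infty$, the gradient $\nabla\xi$ is bounded on $D$, and $c$ is integrable on $D$ and on each level set.

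Since $E$ is complete, there are smooth compactly supported cut-off functions $0\leq\varrho_n\uparrow1$ with $|\nabla\varrho_n|\leq1/n$. By cut-off and mollification, \eqref{eq:Theta}, \eqref{eq:zeta}, \eqref{P} and \eqref{LS} extend, for almost every $z$, to bounded locally Lipschitz functions $g$ of finite energy. In particular $z\mapsto\|g\|_z$ belongs to $H^1$, and
\begin{equation}\label{eq:trace}
\big|\partial_z\|g\|_z\big|\leq\Theta\|\nabla g\|_z .
\end{equation}
Taking $g=\varrho_n$ in \eqref{eq:zeta} shows that $c$ has zero flux through every level set.

Let $l\in(a,b]$ be a regular value, and let $e_l$ be the positive measure $\partial_\perp q_l^*\,\dd S$ on $\Sigma_l$.

\begin{Lem}\label{lem:ibp}
The functions $q_l$ and $q_l^*$ have finite energy. The integrals of $\partial_\perp q_l\,\dd S$ over $\Sigma_a$ and over $\Sigma_l$ have the same finite value, denoted $\Cp_l$.
\begin{enumerate}[i)]
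\item Let $\beta\geq0$ be Lipschitz on $[0,1]$, with primitive $\mathcal B$ vanishing at $0$. Let $\psi\geq0$ be bounded and Lipschitz, and a function of $\xi$ if $c\neq0$. Then
\begin{multline}\label{eq:energy}
\int_{D_l}\Big[\beta'(q_l)|\nabla q_l|^2\psi+\big(\beta(q_l)\nabla q_l+\mathcal B(q_l)\,c\big)\cdot\nabla\psi\Big]\dd m\\
=\beta(1)\int_{\Sigma_l}\psi\,\partial_\perp q_l\,\dd S-\beta(0)\int_{\Sigma_a}\psi\,\partial_\perp q_l\,\dd S .
\end{multline}
\item Let $g\geq0$ be bounded on $D_l$, of finite energy, with locally Lipschitz gradient and $\calL g\in L^1(m)$. If $g=0$ on $\Sigma_a$, then
\begin{equation}\label{eq:green}
e_l(g)=\int_{\Sigma_a}\partial_\perp g\,\dd S+\int_{D_l}(1-q_l^*)\,\calL g\,\dd m .
\end{equation}
\end{enumerate}
\end{Lem}

\begin{proof}
Let $h$ be a bounded solution of $\calL h=0$ in $D_l$ that agrees on the boundary with a smooth, bounded and Lipschitz function $h_0$. It is smooth up to the boundary. Multiplying the equation by $\varrho_n^2(h-h_0)$ gives
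\[
\int\varrho_n^2|\nabla h|^2\dd m=\int\Big[\varrho_n^2\big(\nabla h+(h-h_0)c\big)\cdot\nabla h_0-\varrho_n(h-h_0)\big(2\nabla h+(h-h_0)c\big)\cdot\nabla\varrho_n\Big]\dd m .
\]
By the Cauchy--Schwarz inequality, the left-hand side is bounded in $n$, so $h$ has finite energy. This applies to $q_l$, and to $q_l^*$ after changing the sign of $c$.

Formulas \eqref{eq:energy} and \eqref{eq:green} are the divergence theorem for the vector fields
\[
\e^{-V}\psi\big(\beta(q_l)\nabla q_l+\mathcal B(q_l)c\big)\qquad\text{and}\qquad\e^{-V}(v\nabla g-g\nabla v+vg\,c),\quad v=1-q_l^*,
\]
multiplied by $\varrho_n$. Both fields are integrable, so the terms containing $\nabla\varrho_n$ tend to $0$. The boundary term containing $c$ tends to a multiple of the flux of $c$, which is $0$. The other boundary terms converge monotonically. Taking $\beta=1$ and $\psi=\xi-a$ or $\psi=l-\xi$ shows that the two fluxes of $q_l$ are finite, and $\psi=1$ shows that they are equal.
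\end{proof}

Write $J=\Cp_b$. We draw three consequences. First, apply \eqref{eq:green} at the levels $l_0$ and $l\geq l_0$ to $g(x)=\E_x[\ph(\pa X_{\tau_l});\tau_l<\tau_A]$, where $\ph=1$ or $0\leq\ph\in C_c^\infty(\Sigma_l)$. This gives $e_l(1)=\Cp_l$ and $e_{l_0}(g)=e_l(\ph)$. Hence $\gamma_l=e_l/\Cp_{l_0}$, and
\begin{equation}\label{eq:Kcap}
p_l=\Cp_l/\Cp_{l_0},\qquad K_r(l)=\Cp_l^{\,r-1}\,e_l(q^r)/J^r .
\end{equation}
Second, \eqref{eq:energy} with $\beta(s)=s\wedge\lambda$ and $\psi=1$ gives
\begin{equation}\label{eq:trunc}
\int_{D_l}|\nabla(q_l\wedge\lambda)|^2\dd m=\lambda\,\Cp_l,\qquad0<\lambda\leq1 .
\end{equation}
Third, let $r\in(1,2]$ and $\beta_n(s)=(s^{r-1}-1/n)^+$. Letting $n\to\infty$ shows that \eqref{eq:energy} holds for $\beta(s)=s^{r-1}$, so that $q^{r/2}$ has finite energy. By a similar truncation, the inequalities \eqref{eq:trace}, \eqref{eq:zeta}, \eqref{P} and \eqref{LS} apply to $q^{r/2}$. Using \eqref{eq:green} with $g=r\mathcal B_n(q)$ and letting $n\to\infty$, we find
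\begin{equation}\label{eq:eqr}
e_l(q^r)\leq r(r-1)\int_{D_l}q^r|\nabla\log q|^2\,\dd m .
\end{equation}
Integrals involving $\log q$ are always taken over $\{q>0\}$.

\subsection{A weak bound on the committor}

Assumptions~\ref{ass:reg}--\ref{ass:coup} are in force until the end of Section~\ref{sec:sharp}. Define
\[
w(z)=\frac{\e^{F(a)}}f+\int_a^z\e^{F},\qquad t(z)=\log w(z),\qquad u=\frac{q}{\Theta^2J\,w(\xi)} .
\]
Since $w'=\e^{F(a)}+\int_a^zF'\e^F\leq fw$, we have $0<t'\leq f$. The function $u$ is bounded. It compares the committor with its one-dimensional counterpart.

\begin{Lem}\label{lem:weak}
For all $z\in[a,b]$ and $s>0$, one has $\mu_z(u\geq s)\leq1/s$. For $l\in[l_0,b]$, one has $\Theta^{-2}\leq w(l)\,\Cp_l\leq2Z^2$. In particular $u\leq1$ on $\Sigma_b$.
\end{Lem}

\begin{proof}
By the Cauchy--Schwarz inequality, for any $g$,
\begin{equation}\label{eq:CS}
\Big(\int_a^z\|\nabla g\|_{z'}\,\dd z'\Big)^2\leq\big(w(z)-w(a)\big)\int_{D_z}|\nabla g|^2\dd m .
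\end{equation}
Together with \eqref{eq:trace} and \eqref{eq:trunc}, this gives for $z\leq l$ and $\lambda\leq1$
\[
\lambda^2\mu_z(q_l\geq\lambda)\leq\|q_l\wedge\lambda\|_z^2\leq\Theta^2w(z)\,\lambda\,\Cp_l .
\]
The case $l=b$ is the first claim. The case $z=l$, $\lambda=1$ is the lower bound on $\Cp_l$.

Applying \eqref{eq:zeta} to $1+sq_l$ and letting $s\to0$ gives $|\mu_z(q_l\,c\cdot\nabla\xi)|\leq\zeta\|\nabla_\Sigma q_l\|_z$. Now use \eqref{eq:energy} with $\beta=1$ and $\psi=w(\xi)-w(a)$:
\[
\big(w(l)-w(a)\big)\Cp_l=\int_a^l\mu_z\big((\nabla q_l+q_lc)\cdot\nabla\xi\big)\dd z\leq\sqrt{1+\zeta^2}\int_a^l\|\nabla q_l\|_z\,\dd z .
\]
By \eqref{eq:CS} and \eqref{eq:trunc}, it follows that $(w(l)-w(a))\Cp_l\leq Z^2$. Finally, $w(l)\geq2w(a)$ by Assumption~\ref{ass:f}.
\end{proof}

\subsection{The main energy estimate}

From now on levels are parametrised by $t=t(z)$. This compresses the wells of $F$. Fix $r\in(1,2]$, $\delta\in(0,1/2]$ and $0<\alpha\leq\delta(r-1)$. Given a centre $t_0\in[t(a),t(b)]$, set
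\[
\chi(t)=\frac\alpha2\,\e^{-\alpha|t-t_0|},\qquad\av{h}=\int_{t(a)}^{t(b)}h\,\chi\,\dd t ,
\]
so that $\av1\leq1$. This localisation makes the constants independent of the size of the barrier. Define
\[
M=\mu_z(u^r),\qquad\calI_\perp=\frac{\mu_z(u^r|\partial_\perp\log q|^2)}{t'(z)^2},\qquad\calI_\Sigma=\frac{\mu_z(u^r|\nabla_\Sigma\log q|^2)}{t'(z)^2},
\]
as well as $\calI=\calI_\perp+\calI_\Sigma$ and $\bar M=\max(1,\av M)$.

\begin{Lem}\label{lem:main}
One has
\begin{align}
\rho^{-1}\big\langle\|\nabla_\Sigma u^{r/2}\|_z^2\big\rangle&\leq(1+2\delta)^2\,\frac{r^2\Lambda}{16}\,\bar M,\label{eq:a}\\
M(t_0)&\leq14\,\Theta Z\alpha^{-1}\bar M .\label{eq:b}
\end{align}
Moreover, if $t_0=t(l)$ with $l\in[l_0,b]$, then
\begin{equation}\label{eq:c}
K_r(l)\leq32\,(\Theta Z)^4\,\frac{r-1}\alpha\,\bar M .
\end{equation}
\end{Lem}

\begin{proof}
Use \eqref{eq:energy} at the level $b$, with $\beta(s)=s^{r-1}$ and with $\psi=w^{1-r}\chi(t)$ evaluated at $\xi$. Then divide by $(r-1)(\Theta^2J)^r$. We have
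\[
\dd m=\frac{\dd\mu_z\,\dd t}{w\,t'^2},\qquad|\partial_z\psi|\leq(1+\delta)(r-1)\,t'\psi,\qquad\|\nabla_\Sigma u^{r/2}\|_z=\frac r2\,t'\sqrt{\calI_\Sigma}.
\]
The first term of \eqref{eq:energy} becomes $\av\calI$. The term in $\nabla q\cdot\nabla\psi$ is at most $(1+\delta)\av{\sqrt{M\calI_\perp}}$ in absolute value, because $|\nabla\xi|\leq1$. By \eqref{eq:zeta} with $g=u^{r/2}$, the term in $c$ is at most
\[
(1+\delta)\Big\langle\frac{|\mu_z(u^rc\cdot\nabla\xi)|}{r\,t'}\Big\rangle\leq(1+\delta)\,\zeta\,\big\langle\sqrt{M\calI_\Sigma}\big\rangle .
\]
The boundary term equals $\chi u^{r-1}/((r-1)\Theta^2)$ evaluated on $\Sigma_b$. It is at most $\delta/2$ by Lemma~\ref{lem:weak}. With $x=(\av{\calI_\perp}/\bar M)^{1/2}$ and $y=(\av{\calI_\Sigma}/\bar M)^{1/2}$, we arrive at
\[
x^2+y^2\leq(1+\delta)(x+\zeta y)+\delta/2 .
\]
Thus $(x,y)$ lies in a disc with centre $\frac{1+\delta}2(1,\zeta)$ and radius at most $\frac{1+2\delta}2\sqrt{1+\zeta^2}$. Consequently
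\begin{equation}\label{eq:disc}
\av{\calI_\Sigma}\leq\tfrac14(1+2\delta)^2Z^2\bar M,\qquad\av\calI\leq4Z^2\bar M .
\end{equation}
The first inequality and $t'\leq f$ give \eqref{eq:a}.

Applying \eqref{eq:trace} to $q^{r/2}$ gives $|\partial_t\sqrt M|\leq\sqrt M+\Theta\sqrt\calI$. Hence
\[
|\partial_t(\chi M)|\leq\chi\,\big(3M+2\Theta\sqrt{M\calI}\big).
\]
Integrate from $t(a)$, where $M=0$, to $t_0$. By \eqref{eq:disc} we get $\frac\alpha2M(t_0)\leq(3+4\Theta Z)\bar M$, which implies \eqref{eq:b}.

Finally, for $t\leq t_0=t(l)$ we have $w^{r-1}=w(l)^{r-1}\e^{-(r-1)(t_0-t)}\leq\frac2\alpha w(l)^{r-1}\chi$. By \eqref{eq:eqr},
\[
e_l(q^r)\leq r(r-1)(\Theta^2J)^r\int_{t(a)}^{t_0}w^{r-1}\calI\,\dd t\leq4\,\frac{r-1}\alpha\,\Theta^4J^rw(l)^{r-1}\av\calI .
\]
Then \eqref{eq:c} follows from \eqref{eq:Kcap}, Lemma~\ref{lem:weak} and \eqref{eq:disc}.
\end{proof}

Note that $\Theta$ does not appear in \eqref{eq:a}. In the next two subsections we only have to bound $K_r$. The other statements of Theorems~\ref{th:P} and~\ref{th:LS} then follow from Proposition~\ref{pro:N} and \eqref{eq:sigma}.

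\subsection{Spectral gap: proof of Theorem~\ref{th:P}}

Take $\delta=\omega/10$ and $\alpha=\delta(r-1)$. The factor in front of $\bar M$ in \eqref{eq:a} is then $(1+\omega/5)^2(1-\omega)\leq1-\omega/2$. For $\lambda\geq1$, Lemma~\ref{lem:weak} gives $\mu_z(u^{r/2}\geq\lambda)\leq1/\lambda$, and therefore $\mu_z(u^{r/2})\leq\lambda+\sqrt{M/\lambda}$. By \eqref{P},
\[
M\leq2\lambda^2+2M/\lambda+\rho^{-1}\|\nabla_\Sigma u^{r/2}\|_z^2 .
\]
Choose $\lambda=8/\omega$ and average. This gives $\av M\leq128\,\omega^{-2}+(1-\omega/4)\bar M$. Since $\bar M$ is finite, $\bar M\leq512\,\omega^{-3}$. We conclude with \eqref{eq:c}.\qed

\subsection{Logarithmic Sobolev inequality: proof of Theorem~\ref{th:LS}}

Take $\delta=1/(2+\Lambda)$, $\alpha=\delta^2$ and $r_0=1+\delta$. Lemma~\ref{lem:main} then applies to all $r\in[r_0,2]$ with the same weights $\chi$. Set $\Lambda'=\Lambda/8+1$, so that $(1+2\delta)^2\Lambda/8\leq\Lambda'$ and $\delta\Lambda'\leq1/2$. By \eqref{LS} and \eqref{eq:a},
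\begin{equation}\label{eq:ent}
\av{\Ent_{\mu_z}(u^r)}\leq r^2\Lambda'\bar M .
\end{equation}
Let $M^*(r)$ be the supremum of $\bar M$ over all centres $t_0$.

\paragraph{The exponent $r_0$.}
Let $r=r_0$ and $\nu=u^r\mu_z/M$, and put
\[
H=\Ent_{\mu_z}(u^r)/M=r\,\nu(\log u)-\log M .
\]
Lemma~\ref{lem:weak} gives $\mu_z(u^{1-\delta})\leq1/\delta$, that is, $\nu(u^{-2\delta})\leq1/(\delta M)$. By Jensen's inequality,
\[
\log M\leq\log\frac1\delta+2\delta\,\nu(\log u)=\log\frac1\delta+\frac{2\delta}{1+\delta}(H+\log M).
\]
Since $\delta\leq1/2$, this implies $\log M\leq3\log(1/\delta)+4\delta H$. Multiply by $M$ and average. The function $s\log s$ is convex and vanishes at $0$, so $\av M\log\av M\leq\av{M\log M}$. With \eqref{eq:ent} we obtain $\log\bar M\leq3\log(1/\delta)+9/2$. Hence
\begin{equation}\label{eq:start}
M^*(r_0)\leq C\delta^{-3}.
\end{equation}

\paragraph{Increasing the exponent.}
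Let $\Gamma=14\,\Theta Z\delta^{-2}$. By \eqref{eq:b}, we have $M\leq\Gamma M^*(r)$ at every level. Therefore
\[
r\,\partial_r\av M=\av{\Ent_{\mu_z}(u^r)+M\log M}\leq M^*(r)\big(r^2\Lambda'+\log(\Gamma M^*(r))\big).
\]
The right-hand side is positive and does not depend on $t_0$. Also $M^*$ is Lipschitz in $r$, because $u$ is bounded. Integrating in $r$ and taking the supremum over $t_0$, we see that $r\,\partial_rM^*$ obeys the same bound almost everywhere. In other words,
\[
\partial_r\Big(\frac1r\log\big(\Gamma M^*(r)\big)\Big)\leq\Lambda' .
\]
It follows that $\Gamma M^*(r)\leq(\Gamma M^*(r_0))^2\,\e^{r(r-1)\Lambda'}$. By \eqref{eq:start},
\[
M^*(r)\leq C\,\Theta Z\,\delta^{-8}\,\e^{r(r-1)\Lambda/8}.
\]
Together with \eqref{eq:c}, this proves \eqref{eq:KLS} for $r\geq r_0$. For $1<r<r_0$, use $K_r\leq K_{r_0}$ and $r_0(r_0-1)\Lambda/8\leq1$.\qed

\subsection{Two planar models: proof of Theorem~\ref{th:sharp}}\label{sec:sharp}

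We use the Bakry--\'Emery criterion, the Holley--Stroock perturbation lemma, and the fact that the measure $\frac12\e^{-|v|}\dd v$ has spectral gap $1/4$, see \cite{BGL}.

\paragraph{Above the threshold.}
In this paragraph, constants may depend on $\Lambda$ but not on $b$. Choose $\delta\in(0,\log2]$ so small that $f=\frac12(\Lambda\e^{-\delta})^{1/2}$ exceeds $2$. In Cartesian coordinates $(z,y)$, let
\[
\xi=z,\qquad v=y-z,\qquad V=fz+\Phi(v),\qquad\Phi(v)=\sqrt{\delta^2+v^2},
\]
with $a=0$ and $l_0=1$. Then $F'=f$ and $|\phi-f|\leq1$. Since $0\leq\Phi-|v|\leq\delta$, \eqref{P} holds with $\rho=\e^{-\delta}/4$, so that $f^2/\rho=\Lambda$. Lemma~\ref{lem:coup} gives $\Theta\leq3$. By \eqref{eq:Kcap} and Lemma~\ref{lem:weak}, $p$ is of order $\e^{-fb}$.

A direct computation shows that
\[
\frac{\calL\,\e^{\alpha z+\kappa v}}{\e^{\alpha z+\kappa v}}=(\alpha-\kappa)(\alpha-\kappa-f)+\kappa^2+(\alpha-2\kappa)\Phi'(v).
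\]
Fix $\kappa\in(1,f/2)$. For $\alpha=f$, the right-hand side equals $(f-2\kappa)(\Phi'-\kappa)$, which is bounded above by a negative constant. This remains true for some $\alpha\in(f,f+1)$, which we now fix. With $0$ in place of $\kappa$, the right-hand side equals $\alpha(\alpha-f+\Phi')$. This is bounded, and it is negative when $v$ is below some $v_0$. Hence $\Psi=\e^{\alpha z}(1+C_1\e^{\kappa v})$ satisfies $\calL\Psi\leq0$ for $C_1$ large enough. As $\Psi\geq\e^{\alpha b}$ on $\Sigma_b$, optional stopping gives $q\leq\e^{-\alpha b}\Psi$.

Next, apply \eqref{eq:green} at the level $1$ to $g=z^2\e^{v/2}/(1+\e^{v/2}/n)$. We have $|\calL g|\leq C\e^{v/2}$ uniformly in $n$, so $\eta_1(\e^{v/2})<\infty$. With $r=1/(2\kappa)<1$, it follows that
\[
K_r(1)=\eta_1(q^r)/p^r\leq C\e^{-r(\alpha-f)b}\leq C\,p^{\,r(\alpha-f)/f}.
\]
The second part of Proposition~\ref{pro:N} proves i), for any $\beta<r(\alpha-f)/((1-r)f)$.

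\paragraph{A valley with tilted level sets.}
In Cartesian coordinates $(s,v)$, let $V=\lambda s+v^2/2$ with $\lambda\to\infty$. Put $R=\lambda^2$ and $h(v)=R\sin(v/R)$. Let $\theta(z)=\theta_1(z/\lambda^6)$, where $\theta_1:\R\to[0,1]$ is a fixed smooth function, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define $\xi$ implicitly by
\[
s=\xi+\theta(\xi)h(v),
\]
and take $a=0$, $l_0=1$ and $b=2\lambda^6$. The Jacobian $j=1+\theta'h$ is $1+O(\lambda^{-4})$, so $\xi$ is well defined. In the coordinates $(z,v)$,
\[
m=\e^{-\lambda z}\,j\,\e^{-\lambda\theta h-v^2/2}\,\dd z\,\dd v,\qquad\partial_z\log\big(j\,\e^{-\lambda\theta h}\big)=O(\lambda^{-3})\ \text{ uniformly.}
\]
Hence $F'=\lambda+o(1)$, and
\[
\partial_z\mu_z(g^2)=2\mu_z(j\,g\,\partial_sg)+\Cov_{\mu_z}\big(g^2,\partial_z\log(j\,\e^{-\lambda\theta h})\big).
\]
The second derivative in $v$ of $\lambda\theta h+v^2/2$ is at least $1-1/\lambda$, and the arc length along a level set is at most $\sqrt2\,\dd v$. So \eqref{LS} holds with $\rho=1/2-o(1)$, and by \eqref{eq:cov}, inequality \eqref{eq:Theta} holds with constant $1+o(1)$. Finally $|\nabla\xi|\leq\sqrt2+o(1)$. After dividing $\xi$ by this number, Assumptions~\ref{ass:reg}--\ref{ass:coup} hold with $\Theta\leq2$ and $f\sim\sqrt2\,\lambda$. Thus
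\[
\Lambda\sim4\lambda^2 .
\]

We keep the original labelling of the levels. By Lemma~\ref{lem:weak}, for $l\geq1$ the capacity $\Cp_l$ is within universal factors of $\lambda\e^{-F(l)}$. In particular $\log(1/p)\sim2\lambda^7\leq\Lambda^4$. For $|v|\leq\lambda$ we have $|h(v)-v|\leq1/\lambda$. Restricting the integral that defines $F(l)$ to $v\in[-\lambda,1-\lambda]$, and using $\theta(b)=0$, we find
\begin{equation}\label{eq:capex}
\Cp_l\geq\e^{-\lambda l+\lambda^2/2-O(\lambda)}\quad(1\leq l\leq\lambda^6),\qquad J=\e^{-\lambda b+O(\lambda)} .
\end{equation}
The function $\e^{\lambda s}$ is harmonic, $B=\{s\geq b\}$ and $A\subset\{s\leq R\}$. Therefore
\begin{equation}\label{eq:qex}
\e^{-\lambda b}(\e^{\lambda s}-\e^{\lambda R})^+\leq q\leq\e^{\lambda(s-b)}\quad\text{on }D .
\end{equation}

\paragraph{The number of clones.}
Let $r\in(0,1)$. Apply \eqref{eq:green} at the level $1$ to $g=\xi^2\e^{r\lambda s}$. On $D_1$ we have $\xi=s-h(v)$, so $s\geq-|v|$ and $|\calL g|\leq C(\lambda^2+|v|)\e^{r\lambda s}$. Hence
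\[
e_1(\e^{r\lambda s})\leq C\int(\lambda^2+|v|)\,\e^{(1-r)\lambda|v|-v^2/2}\dd v\leq\e^{(1-r)^2\lambda^2/2+O(\lambda)} .
\]
With \eqref{eq:Kcap}, \eqref{eq:capex} and \eqref{eq:qex}, this gives $K_r(1)\leq\e^{-r(1-r)\lambda^2/2+O(\lambda)}$. If $N\leq\e^{\beta\Lambda/8}$ and $r\in(\beta,1)$, Proposition~\ref{pro:N} shows that $\E[(p^N/p)^r]\to0$.

\paragraph{The variance.}
Let $l\in[3R,3R+1]$, so that $\{\xi\geq l\}=\{s-h(v)\geq l\}$. Write $s_t=s_0-\lambda t+\sqrt2\,\pa W_t$ and $v_t=v_0\e^{-t}+\pa O_t$, where $\pa O$ is an Ornstein--Uhlenbeck process started at $0$. Since $h$ is $1$-Lipschitz, for $|v_0|\leq\lambda$ and $\lambda\geq1$ we have
\[
s_t-h(v_t)\leq s_0-h(v_0)+\sqrt2\,\pa W_t+|\pa O_t|-(t-1+\e^{-t}).
\]
The supremum over $t$ of the sum of the last three terms is almost surely finite and does not depend on $\lambda$. There is thus a universal $C_2$ such that $q_l^*=q_l\leq1/2$ on the set
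\[
U=\{\lambda-1\leq v\leq\lambda,\ \ l-C_2-1\leq\xi\leq l-C_2\}.
\]
This set has area $1$, and $s=l+\lambda+O(1)$ on it. Apply \eqref{eq:green} to $g=((\e^{\lambda s}-\e^{\lambda R})^+)^2$, for which $\calL g=2\lambda^2\e^{2\lambda s}\mathbf 1_{s>R}$. Keeping only the integral over $U$ gives $e_l(g)\geq\e^{\lambda l+\lambda^2/2-O(\lambda)}$. By \eqref{eq:Kcap}, \eqref{eq:capex} and \eqref{eq:qex}, we get $K_2(l)\geq\e^{\lambda^2-O(\lambda)}$. Since $\log(p_{3R}/p_{3R+1})=\lambda+O(1)$, formula \eqref{eq:sigma} yields $\sigma^2/p^2\geq\e^{(1-o(1))\Lambda/4}$.\qed

\subsection{Several collective variables: proof of Theorem~\ref{th:CV}}\label{sec:CV}

The critical points of $\xi$ form finitely many fibres of codimension $k\geq2$, which the process almost surely avoids. So Proposition~\ref{pro:N} applies, and it is enough to prove \eqref{eq:KLS}.

Rescaling the metrics of $E$ and $\T$ by the same factor only changes the time scale. We may therefore assume that $f=1$ and $\rho=1/\Lambda$. The two unit balls are disjoint, so $\ell$ is bounded below in terms of $k$. Adding constants to $V$, to $\xi_0$ and to the levels, we may also assume that $F(z_A)=0$. We write $X\lesssim Y$ for $X\leq(2+\ell+\Theta+\Lambda)^{C_k}Y$.

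By its definition, $G$ is $1$-Lipschitz, satisfies $F\vee0\leq G\leq\sqrt k\,\ell$, and is locally constant on the open set $\{G>F\}$. We extend $q$ by $0$ on $A$ and by $1$ on $B$. Let $\pi=\ell^{-k}\mu_z\,\dd z$, which is a probability measure on $E$, and let $u=q\,\e^{-G\circ\vartheta}/J$.

\paragraph{A bound in $L^1$.}
Tile $\T$ by $n\lesssim1$ equal cubes of diameter at most $1$, one of them centred at $z_A$. Let $Q$ be one of the cubes. Following an almost optimal path from $z_A$ to the centre of $Q$, we find a simple chain of face-adjacent cubes on which $F\leq\min_QG+3$. Let $h\in H^1(\T)$ vanish on the unit ball around $z_A$. Poincar\'e's inequality on pairs of adjacent cubes gives $\int_Qh^2\leq C_kn\int_{\rm chain}|\nabla h|^2$. Summing over $Q$ yields $\int h^2\e^{-G}\lesssim\int|\nabla h|^2\e^{-F}$. Taking $h(z)=\|q\wedge\lambda\|_z$ and using \eqref{eq:trace} and \eqref{eq:trunc}, we obtain
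\[
\int_\T\mu_z(q\geq\lambda)\,\e^{-G(z)}\dd z\lesssim J/\lambda,\qquad0<\lambda\leq1 .
\]
For $\lambda=1$, the ball around $z_B$ gives $\e^{-b}\lesssim J$. The left-hand side is also at most $\ell^k$. Integrating in $\lambda$,
\begin{equation}\label{eq:L1}
\pi(u)\lesssim\frac1J\int_0^1\min(1,J/\lambda)\,\dd\lambda\leq1+\log^+(1/J)\lesssim1 .
\end{equation}

\paragraph{The energy estimate.}
Let $\delta=1/(2+\Lambda)$ and $r\in[1+\delta,2]$. Use \eqref{eq:energy} with $\beta(s)=s^{r-1}$ and $\psi=\e^{-(r-1)G\circ\vartheta}$. We have $G\geq b-1$ on $\vartheta(B)$, and $G=F$ almost everywhere on $\{\nabla G\neq0\}$. Writing $\nabla_\perp$ for the gradient orthogonal to the fibres, we get
\[
\mathcal E:=\pi\big(\e^{G-F}u^r|\nabla\log q|^2\big)\leq\pi\big(u^r|\nabla_\perp\log q|\big)+\frac{(\e^{1-b}/J)^{r-1}}{(r-1)\,\ell^k}.
\]
The last term is at most $\delta R$, for some $1\leq R\lesssim1$ that does not depend on $r$. Put $\bar M=\max(R,\pi(u^r))$, and define $x,y\geq0$ by
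\[
\bar Mx^2=\pi(u^r|\nabla_\perp\log q|^2),\qquad\bar My^2=\pi(u^r|\nabla_\Sigma\log q|^2).
\]
Then $x^2+y^2\leq\mathcal E/\bar M\leq x+\delta$, whence
\begin{equation}\label{eq:discCV}
y^2\leq1/4+\delta,\qquad\mathcal E\leq2\bar M .
\end{equation}

\paragraph{Increasing the exponent.}
Suppose that $\|u\|_{L^r(\pi)}\geq R$, so that $\bar M=\pi(u^r)$. Set $h(z)=\|u^{r/2}\|_z$, and equip $\T$ with its uniform probability measure. Then
\[
\Ent_\pi(u^r)=\ell^{-k}\int_\T\Ent_{\mu_z}(u^r)\,\dd z+\Ent_\T(h^2).
\]
By \eqref{LS} and \eqref{eq:discCV}, the first term is at most $(r^2\Lambda/8+2)\bar M$. By \eqref{eq:trace} and \eqref{eq:discCV}, we have $\|\nabla h\|_{L^2}\leq(1+\sqrt2\,\Theta)\|h\|_{L^2}$. Sobolev's inequality then gives $\|h\|_{L^s}\lesssim\|h\|_{L^2}$ for $s=2k/(k-1)$. By Jensen's inequality, $\Ent_\T(h^2)\leq2k\bar M\log(\|h\|_{L^s}/\|h\|_{L^2})$. Altogether, for some $1\leq R'\lesssim1$,
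\begin{equation}\label{eq:H}
H(r):=\frac{\Ent_\pi(u^r)}{\pi(u^r)}\leq\frac{r^2\Lambda}8+\log R'\qquad\text{whenever }\|u\|_{L^r(\pi)}\geq R .
\end{equation}
Jensen's inequality also gives $\log\|u\|_{L^r(\pi)}\leq\log\pi(u)+(1-1/r)H(r)$. By \eqref{eq:L1} and \eqref{eq:H}, we conclude that $\|u\|_{L^{1+\delta}(\pi)}\lesssim1$. Moreover $\partial_r\log\|u\|_{L^r(\pi)}=H(r)/r^2$. Integrating \eqref{eq:H} over the interval of exponents on which the norm exceeds $R$, we find $\|u\|_{L^r(\pi)}\lesssim\e^{(r-1)\Lambda/8}$. By \eqref{eq:discCV},
\[
\mathcal E\lesssim\e^{r(r-1)\Lambda/8}.
\]

\paragraph{Conclusion.}
Let $l\in[l_0,b]$ be a regular value. The function $\psi=\min(1,(G\circ\vartheta-l+2)^+)$ vanishes on $A$ and equals $1$ on $\{\xi\geq l\}$. Its energy is at most $\ell^k\e^{2-l}$. By \eqref{eq:energy} with $\beta=1$, the Cauchy--Schwarz inequality and \eqref{eq:trunc}, we get $\Cp_l\lesssim\e^{-l}$.

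If $l<b-1$, then $G\circ\vartheta\leq l+1$ on $D_l$. Inequality \eqref{eq:eqr} gives $e_l(q^r)\lesssim J^r\e^{(r-1)l}\mathcal E$, and so $K_r(l)\lesssim\mathcal E$ by \eqref{eq:Kcap}. If $l\geq b-1$, then $q^r\leq q$ gives $K_r(l)\leq(\Cp_l/J)^{r-1}\lesssim1$.

The bound extends to the finitely many critical values, because $p_l$ is continuous and $\gamma_l(q^r)$ is non-decreasing in $l$ by Jensen's inequality. It extends to $r<1+\delta$ because $K_r\leq K_{1+\delta}$.\qed

\end{document}
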